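\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\operatorname{sd}}

\title{Curvature as Task Diversity: Error Floors for Every Target and Optimal Rates for Learning a Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a curved representation is revealed by a few regression targets. The targets are compositions $f=g\circ h$, where $h(x)\in\R^k$ is the coordinate of the point nearest to $x$ on a $k$-dimensional manifold in $\R^d$. Hammond showed that near a sphere each choice of $k$ linear features has an error floor on some target, but that a fixed target can escape. We prove that on a generic manifold of high enough codimension there is no escape. On a chart of radius $r$ with tube radius $\tau$, the best $\binom{k+j}{j}-1$ linear features leave an error of exact order $\tau r^j$ for every normalized Lipschitz target. Likewise, any competing manifold that fits one target without critical points fits all targets, up to a constant factor. We then find the minimax rate for learning $h$ from $p\le k$ scalar tasks with unknown links, when the inputs carry no information about the manifold. For smoothness $s$, curvature $\kappa$ and large $n$, the squared error is of order $(\Gamma_p/n)^{2s/(2s+k)}$. If $p<k$, then $\Gamma_1=1/(\kappa\tau)$, $\Gamma_2=\log(1/(\kappa\tau))$, and $\Gamma_p=1$ for $p\ge3$. Thus one task determines the representation, and three tasks are, up to constants, as informative as noisy observations of all its $k$ coordinates.
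\end{abstract}

\section{Introduction}

A representation is usually learned from a few tasks and then used for many. Existing theory explains this through diversity of the tasks: with linear output layers, a $k$-dimensional representation calls for at least $k$ of them \citep{tripuraneni,du}. When the representation comes from a curved manifold, its coordinates are tied together by the geometry. This suggests a question:

\begin{quote}
\emph{If a feature map serves one target on curved data, must it serve them all, and how many samples does it take to find it?}
\end{quote}

We work with targets that depend on the input through its nearest point on a manifold $M\subset\R^d$:
\begin{equation}\label{eq:model}
 f(x)=g(h(x)),\qquad h(x)=\text{chart coordinate of the point of $M$ nearest to $x$}.
\end{equation}
Hammond \citep{hammond} writes $h(x)=Ax+\Delta h(x)$, bounds the correction $\Delta h$ by the curvature $\kappa$, and asks when it is needed. On a spherical chart of radius $r$ with tube radius $\tau$, he proves that every linear map to $\R^k$ leaves an error of order at least $\kappa r\tau$ on a target chosen to defeat it. For $k\ge2$ he also gives a fixed target that escapes this floor, and he leaves floors for fixed targets open.

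The escape relies on the symmetry of the sphere. Along a normal fiber the function \eqref{eq:model} is constant, but its gradient is multiplied by the resolvent of a shape operator. On a sphere these operators are scalar, so the gradient keeps its direction. On a generic manifold the gradient turns through an angle of order $\kappa\tau$ and sweeps out an open cone in the tangent space. One target, viewed from different points of a fiber, then acts like a diverse family of targets.

\paragraph{Why this matters.}
Curvature ordinarily enters risk bounds as a cost. For learning a representation it is also a resource, and it can replace an assumption of task diversity. The number of tasks needed for the fully supervised rate is $\min(3,k)$, although the same tasks may leave the representation unidentified on a flat manifold.

\paragraph{Contributions.}
\begin{itemize}
\item We prove a floor for every target, with a matching upper bound, for $k$ linear features and for an increasing sequence of larger feature counts (Theorem \ref{thm:floor}). We also determine which smooth targets with nonzero gradient face the floor on a sphere (Proposition \ref{prop:sphere}).
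\item We extend the floor to nonlinear model geometries: the error of a competing manifold on one target bounds its error on all targets (Theorem \ref{thm:geometry}).
\item We find the minimax rate for estimating $h$ from $p$ scalar tasks, including its dependence on curvature and on $p$ (Theorem \ref{thm:rate}). This is the main result.
\end{itemize}

\paragraph{Relation to prior work.}
The model and the question about fixed targets are taken from \citep[Section 6]{hammond}. Approximation and estimation in the model \eqref{eq:model} are studied in \citep{cloninger,kereta,wu-curve,wu-manifold}. We know of no earlier floor that holds for all targets, and no earlier minimax rate for the representation in terms of curvature and the number of tasks. Section \ref{sec:related} gives further comparisons and the sources of our tools.

\section{Feature maps and free charts}

Put $q=d-k$ and write $x=(z,t)\in\R^k\times\R^q$. Locally $M$ is a graph $\varphi(u)=(u,\psi(u))$. The feature $u=h_\psi(x)$ is the solution of
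\[
 F_\psi(u,x):=u-z+D\psi(u)^T(\psi(u)-t)=0 .
\]
Its fiber over $u$ is a piece of the normal plane $\{(u-D\psi(u)^Tv,\ \psi(u)+v):v\in\R^q\}$. Set
\[
 G=I+D\psi^TD\psi,\qquad S_v=\textstyle\sum_{i=1}^q v_i\,D^2\psi_i .
\]
These are the metric and the second fundamental form in the chart. With $v=t-\psi(u)$ we have $\partial_uF_\psi=G-S_v$, and therefore
\begin{equation}\label{eq:gradient}
 Dh_\psi=(G-S_v)^{-1}D\varphi^T,\qquad
 \nabla(g\circ h_\psi)=D\varphi\,(G-S_v)^{-1}\nabla g .
\end{equation}
The dependence of the last expression on $v$ is the turning described above. Our nondegeneracy condition is the classical one of Nash and Gromov \citep{gromov}.

\begin{definition}[Free chart]
$M$ is \emph{free of order $j$} at $u$ if the vectors $\partial^\beta\varphi(u)$, $1\le|\beta|\le j$, are linearly independent.
\end{definition}

This holds for an open dense set of $j$-jets once $d\ge\binom{k+j}{j}-1$. It is thus the typical case when $d$ is large compared with $k$.

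\section{A floor for every target}

\paragraph{Setting.}
Choose coordinates with $\psi(0)=0$ and $D\psi(0)=0$. For $0<\tau\le r$, let $P$ be the uniform law on the tube
\[
 T_{r,\tau}=\{\varphi(u)+w:\ |u|\le r,\ w\text{ normal to $M$ at }\varphi(u),\ |w|\le\tau\}.
\]
The error of the best $m$ linear features for a target $f$ is
\[
 e_m(f)=\inf_{A\in\R^{m\times d}}\ \inf_{g'\text{ measurable}}\norm{f-g'(Ax)}_{L^2(P)} .
\]
Here $A$ is chosen after $f$. For $\alpha\in(0,1]$, let $\mathcal T_\alpha$ consist of the targets $g\circ h_\psi$ such that $g$ is $1$-Lipschitz on $B(0,r)$ and has oscillation at least $\alpha r$ there. Every $C^1$ link with $\nabla g(0)\ne0$ qualifies for small $r$, after multiplication by a constant.

\begin{theorem}[Floor for every target]\label{thm:floor}
Let $j\ge1$ and $m=\binom{k+j}{j}-1$. Let $M$ be $C^{j+1}$ and free of order $j+1$ at $0$. There are $c,C,r_*>0$, depending only on $M,j,\alpha$, such that for $0<\tau\le r\le r_*$,
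\[
 c\,\tau r^j\ \le\ e_m(f)\ \le\ C\,\tau r^j\qquad\text{for every }f\in\mathcal T_\alpha .
\]
One matrix $A$ attains the upper bound for all targets. For $j=1$, that is $m=k$, freeness can be weakened to $D^2\psi(0)[\xi,\xi']\ne0$ for all nonzero $\xi,\xi'$.
\end{theorem}

\begin{proof}[Proof outline; details in Appendix \ref{app:floor}]
A dimension count shows that a subspace of dimension $m$ makes an angle of order at least $r^j$ with every tangent direction, on most of the chart. Two fibers whose base points are within $c\tau r^j$ of each other then have overlapping feature distributions, so the features cannot tell them apart. Chaining such pairs gives the lower bound. The upper bound uses the osculating space of order $j$.
\end{proof}

The weaker condition is generic for $d\ge3k-1$, since pairs of directions form a set of dimension $2k-2<q$. At the feature counts in the theorem, knowing the target improves on features chosen from the geometry alone by at most a constant factor.

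\begin{remark}[The correction budget]
If $g'$ is $L_g$-Lipschitz and $|\Delta h|\le\eps_\infty$, then $g'(Ax+\Delta h(x))$ is within $L_g\eps_\infty$ of $g'(Ax)$. Its error is therefore at least $(c\tau r^j-L_g\eps_\infty)_+$. For $j=1$ this is a floor of the form in \citep[Theorem 5]{hammond}, with the supremum over targets replaced by an infimum.
\end{remark}

Spheres of dimension $k\ge2$ violate the hypothesis. Hammond expected a floor on them for targets whose level sets rotate. The precise condition is that they rotate in every direction.

\begin{proposition}[Fixed targets on a sphere]\label{prop:sphere}
Let $M\subset\R^{k+1}$ be a sphere of curvature $\kappa$, with $k\ge2$. Let $g$ be $C^2$, with $a=\nabla g(0)\ne0$ and $H=D^2g(0)$, and let $f=g\circ h_\psi$. If the form $H$ is nondegenerate on $a^\perp$, then $e_k(f)\ge c\,\tau r$ for small $r$ and all $\tau\le r$, where $c=c(g,\kappa)>0$. Otherwise $e_k(f)=o(r^2)$, so this floor fails for $\tau=r$.
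\end{proposition}

\begin{proof}
Orient the last axis toward the center. By \eqref{eq:gradient}, at the origin $\nabla f=(a,0)$ and
$D^2f=\left(\begin{smallmatrix}H&\kappa a\\ \kappa a^T&0\end{smallmatrix}\right)$.
This matrix is singular exactly when $H$ is degenerate on $a^\perp$. In that case a null vector $w$ is also orthogonal to $\nabla f(0)$. The quadratic Taylor polynomial of $f$ is then constant along $w$, so it is a function of $k$ linear features, and $e_k(f)=o(r^2)$.

In the other case take a unit vector $w=(w_1,w_2)\in\ker A$. Then
\[
 \partial_wf(\varphi(u))=\ip{a}{w_1}+\ip{Hw_1+\kappa w_2a}{u}+o(r),
\]
and the coefficient vector of this affine function is bounded away from zero, uniformly in $w$. So $|\partial_wf\circ\varphi|\ge cr$ on a ball of radius $cr$ in $B(0,r)$. Along fibers $\nabla f$ changes only by a scalar factor close to one. Hence, for a small $c'>0$, on a set of $P$-measure at least $c$ we have $x+c'\tau w\in T_{r,\tau}$ and $|f(x+c'\tau w)-f(x)|\ge c\tau r$. Every function of $Ax$ agrees at these two points, which gives the bound.
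\end{proof}

\section{One target tests the whole geometry}\label{sec:geometry}

We now let the competitor be another manifold. From here on, lengths are measured in units of the tube radius $\tau$. Put
\[
 U_b=[-b,b]^k,\qquad \Omega_b=U_b\times[-1,1]^q,\qquad \V=[-\tfrac12,\tfrac12]^q .
\]

\begin{assumption}[Curved window]\label{ass:window}
The map $\psi\in C^3(U_5;\R^q)$ satisfies $\norm{\psi}_{C^2}\le\eta$ and
\[
 \bigl|D^2\psi(u)[\beta_2]+D^3\psi(u)[\beta_3]\bigr|\ \ge\ \mu\,\bigl(\eta|\beta_2|+\eta^2|\beta_3|\bigr)
\]
for all $u\in U_5$ and all symmetric tensors $\beta_2,\beta_3$ of orders two and three. Here $\mu>0$, and $0<\eta\le\eta_0$ for a small constant $\eta_0=\eta_0(d,\mu)$.
\end{assumption}

A fixed manifold that is free of order three at a point satisfies this in small windows around that point, with $\eta\asymp\kappa\tau$ and with $\mu$ independent of $\tau$.

If $\norm{\psi}_{C^2}\le\eta_0$ and $x\in\Omega_4$, the squared distance from $x$ to $\varphi(u)$ is strictly convex in $u$. So $h_\psi(x)$ is well defined and lies within $C\eta_0$ of $z$, and the change of variables $x\leftrightarrow(u,v)$ has Jacobian close to one. For any $u\in U_5$,
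\begin{equation}\label{eq:mean}
 h_\psi(x)-u=-\bar J^{-1}F_\psi(u,x),
\end{equation}
where $\bar J=I+O(\norm{\psi}_{C^2})$ is the average of $\partial_uF_\psi(\cdot,x)$ on the segment from $u$ to $h_\psi(x)$.

Two lemmas carry the geometry. The first says that a level set of a target contains no $q$-planes other than the fibers.

\begin{lemma}[No second family of fibers]\label{lem:planes}
Let Assumption \ref{ass:window} hold and let $g\in C^1(U_5)$ have no critical point. Let $L\subset\Omega_4$ be a connected, relatively open piece of an affine $q$-plane. If $g\circ h_\psi$ is constant on $L$, then so is $h_\psi$.
\end{lemma}

\begin{proof}
Let $V$ be the $k$-dimensional space orthogonal to $L$. Let $i$ be the maximal rank of the derivative of $h_\psi|_L$, and suppose $i\ge1$. Near a point of maximal rank, restrict $h_\psi$ to an $i$-dimensional slice on which it is an immersion $\theta\mapsto u(\theta)$. This map is $C^2$.

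By \eqref{eq:gradient}, the space $\{\xi:D\varphi(u(\theta))\xi\in V\}$ has constant dimension $k-i$. It is nonzero, because $\nabla(g\circ h_\psi)$ is a nonzero tangent vector in $V$. As the kernel of a $C^2$ matrix of constant rank, it has a nonvanishing $C^2$ section $\xi(\theta)$. The vector $w(\theta)=D\varphi(u(\theta))\xi(\theta)$ and its derivatives lie in $V$. Thus $V$ contains:
\begin{itemize}
\item $k-i$ independent tangent vectors;
\item the $i$ vectors $\partial_lw$, equal to $D^2\varphi[\partial_lu,\xi]$ modulo first derivatives of $\varphi$;
\item the vector $\partial_1^2w$, equal to $D^3\varphi[\partial_1u,\partial_1u,\xi]$ modulo first and second derivatives of $\varphi$.
\end{itemize}
Freeness of order three makes these $k+1$ vectors independent, a contradiction. So $i=0$.
\end{proof}

The second lemma measures how visible a small tilt $E$ of a fiber is. Write $\sd_v$ for the standard deviation when $v$ is uniform on $\V$.

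\begin{lemma}[Visibility of a tilt]\label{lem:tilt}
Under Assumption \ref{ass:window} there is $c=c(d,\mu)>0$ such that, at every $u$, for all $a,\omega\in\R^k$, $b\in\R^q$ and $E\in\R^{k\times q}$,
\begin{align}
 \sd_v\bigl(a^T(G-S_v)^{-1}Ev\bigr)&\ge c\,\eta^2|a||E|,\label{eq:tilt}\\
 \sd_v\bigl(a^T(G-S_v)^{-1}\omega\,b^Tv\bigr)&\ge c\,\bigl(|\ip a\omega|+\eta|a||\omega|\bigr)|b| .\label{eq:rankone}
\end{align}
\end{lemma}

\begin{proof}
Replace $a,E,\omega,S_v$ by $G^{-1/2}a$, $G^{-1/2}E$, $G^{-1/2}\omega$, $G^{-1/2}S_vG^{-1/2}$. Since $G=I+O(\eta^2)$, this reduces both claims to $G=I$. Normalize $|a|=|E|=1$. The function in \eqref{eq:tilt} is $P_1+P_2+P_3+O(\eta^3)$, where $P_l(v)=\ip{S_v^{l-1}a}{Ev}$ is homogeneous of degree $l$. On cubic polynomials without constant term, $\sd_v$ is a norm. So the left side of \eqref{eq:tilt} is at least
\begin{equation}\label{eq:parts}
 c\bigl(\norm{P_1}+\norm{P_2}+\norm{P_3}\bigr)-C\eta^3 .
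\end{equation}

The map $v\mapsto S_v/\eta$ is bounded and onto the symmetric matrices, with a right inverse of norm at most $C/\mu$. We claim that $P_1,P_2,P_3$ cannot all vanish. Suppose they do, and let $y_v$ be the projection of $S_va$ onto $a^\perp$. Then $Ev\in a^\perp$ and $\ip{y_v}{Ev}=0$. Polarization gives $\ip{y_v}{Ew}=-\ip{y_w}{Ev}$. As $y_v$ ranges over all of $a^\perp$, we get $Ew=0$ whenever $y_w=0$. Hence $Ev$ depends only on $y_v$. If $y_v\ne0$, choose $v'$ so that $S_{v'}a=y_v$ and the projection of $S_{v'}y_v$ onto $a^\perp$ is $Ev$. This is possible because the block of $S_{v'}$ on $a^\perp$ is an arbitrary symmetric matrix. Then $0=P_3(v')=|Ev|^2$. So $E=0$, proving the claim.

Compactness of the set of triples $(a,S/\eta,E)$ now gives $\norm{P_1}+\eta^{-1}\norm{P_2}+\eta^{-2}\norm{P_3}\ge c$, and \eqref{eq:tilt} follows from \eqref{eq:parts}. For $E=\omega b^T$ with $|\omega|=|b|=1$, we have $P_1=\ip a\omega\ip bv$ and $P_2=\ip a{S_v\omega}\ip bv$. The linear form $v\mapsto\ip a{S_v\omega}$ has norm at least $c\eta$, by surjectivity. So $\norm{P_2}\ge c\eta$, and \eqref{eq:rankone} follows.
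\end{proof}

\begin{theorem}[Wrong-geometry floor from one target]\label{thm:geometry}
Let Assumption \ref{ass:window} hold and let $g\in C^1(U_5)$ have no critical point. There is $C=C(\psi,g)$ such that every $\psi'$ with $\norm{\psi'}_{C^2(U_5)}\le\eta_0$ satisfies
\[
 \sup_{\mathrm{Lip}(g_1)\le1}\ \inf_{g'}\norm{g_1\circ h_\psi-g'\circ h_{\psi'}}_{L^2(\Omega_1)}
 \ \le\ C\,\inf_{g'}\norm{g\circ h_\psi-g'\circ h_{\psi'}}_{L^2(\Omega_4)},
\]
where both infima are over all measurable functions.
\end{theorem}

\begin{proof}
The fibers of $h_{\psi'}$ over $U_2$ cover $\Omega_1$. By the contraction principle each meets $M$ at a point $\varphi(u)$ with $u\in U_3$. It can therefore be written as
\[
 x(v)=\bigl(u-D\psi(u)^Tv+Ev,\ \psi(u)+v\bigr),\qquad |E|\le C\eta_0,
\]
where $v$ ranges over a bounded set containing $\V$. Here $F_\psi(u,x(v))=-Ev$, so $h_\psi(x(v))=u+\bar J^{-1}Ev$ by \eqref{eq:mean}. Every $g_1\circ h_\psi$ thus oscillates by at most $C|E|$ on this fiber.

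For the given target, uniformly in $u$ and $v$,
\[
 g(h_\psi(x(v)))=g(u)+\nabla g(u)^T(G-S_v)^{-1}Ev+o(|E|).
\]
By \eqref{eq:tilt}, its standard deviation on $\V$ is at least $c|E|$ when $|E|\le\eps$, for some $\eps>0$. On the compact set of pairs $(u,E)$ with $\eps\le|E|\le C\eta_0$, the standard deviation is continuous, and it is positive by Lemma \ref{lem:planes}. So it is at least $c|E|$ on every fiber. Square and integrate over the fibers.
\end{proof}

The competitor may be a plane, a sphere, or any other graph of small slope and curvature. For model selection among geometries, as proposed in \citep{hammond}, this means that no geometry can fit one target well and fail on another.

\section{From floors to sample complexity}\label{sec:rate}

\paragraph{Setting.}
Fix integers $s>k/2+2$, $1\le p\le k$ and $d\ge\binom{k+3}{3}-1$. Fix $\mu>0$ below a small constant depending on $d$ and $s$. Write $H^s=W^{s,2}$. The classes of manifolds and links are
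\begin{align*}
 \mathcal M_{\eta,B}&=\Bigl\{\psi\text{ as in Assumption \ref{ass:window}}:\ \norm{D^{s+1}\psi}_{L^2(U_5)}\le B,\ \textstyle\int_{U_1}\psi=0\Bigr\},\\
 \mathcal G_p&=\bigl\{g:U_5\to\R^p:\ \norm g_{H^s}\le1,\ \ Dg\,Dg^T\succeq\mu^2I_p\text{ on }U_5\bigr\}.
\end{align*}
The integral condition centers the chart. The last condition says that the $p$ tasks have independent gradients; for $p=1$ it excludes critical points. We observe independent pairs
\[
 x_i\sim\mathrm{Unif}(\Omega_4),\qquad y_i=g(h_\psi(x_i))+\xi_i,\qquad \xi_i\sim N(0,I_p),\qquad i\le n,
\]
with noise independent of the inputs and with both $\psi$ and $g$ unknown. The law of the inputs does not depend on $\psi$, so all information about the manifold comes from the responses. Define
\[
 R_n=\inf_{\hat h}\ \sup_{\psi\in\mathcal M_{\eta,B},\ g\in\mathcal G_p}\E\,\bigl\|\hat h-h_\psi\bigr\|^2_{L^2(\Omega_1)},
 \qquad
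 \Gamma_p(\eta)=\begin{cases}1/\eta,&p=1<k,\\ \log(1/\eta),&p=2<k,\\ 1,&p\ge\min(3,k).\end{cases}
\]

\begin{theorem}[Minimax rate for the representation]\label{thm:rate}
There are $c,C>0$, depending only on $d,s,\mu$, with the following property. For each $\eta\in(0,\eta_0]$ and $B>0$, and all sufficiently large $n$,
\[
 c\,B^{\frac{2k}{2s+k}}\Bigl(\frac{\Gamma_p(\eta)}{n}\Bigr)^{\frac{2s}{2s+k}}
 \ \le\ R_n\ \le\
 C\,B^{\frac{2k}{2s+k}}\Bigl(\frac{\Gamma_p(\eta)}{n}\Bigr)^{\frac{2s}{2s+k}} .
\]
The upper bound is attained by the feature map of an estimated manifold. The lower bound holds even for the known link $g(u)=\mu(u_1,\dots,u_p)$.
\end{theorem}

\begin{proof}[Proof outline; details in Appendix \ref{app:rate}]
Least squares and Lemmas \ref{lem:planes}--\ref{lem:tilt} give a pilot estimate with the right power of $n$. We linearize around it. A ripple of the manifold with unit frequency direction $\theta$ tilts the fibers by matrices $\theta b^T$ of rank one. By \eqref{eq:rankone}, the information about that tilt is of order $|Dg\,\theta|^2+\eta^2$. Estimating each frequency separately, the total variance is governed by
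\begin{equation}\label{eq:green}
 \int_{S^{k-1}}\frac{d\theta}{|Dg\,\theta|^2+\eta^2}\ \asymp\ \Gamma_p(\eta).
\end{equation}
Indeed, the integral is of order one for $p=k$, and of order $\int_0^1\varrho^{p-1}(\varrho^2+\eta^2)^{-1}d\varrho$ for $p<k$. The lower bound hides an independent ripple at each frequency, at the limit of detectability.
\end{proof}

\begin{remark}[Why three tasks]
To leading order, the tasks miss the frequencies orthogonal to all their gradients. Only curvature reveals these, at a variance cost of $\eta^{-2}$. But the directions within $\eta$ of them make up a fraction $\eta^p$ of the sphere. Their total cost is $\eta^{p-2}$, which is negligible exactly when $p\ge3$. With $p=k$ and the link in the lower bound, one observes $\mu h_\psi(x)$ itself in noise. Three tasks with unknown links achieve the same order of risk.
\end{remark}

\begin{remark}[Transfer]
For every $1$-Lipschitz $g_1$ we have $|g_1\circ\hat h-g_1\circ h_\psi|\le|\hat h-h_\psi|$. The upper bound therefore controls the approximation error of the learned features on all such later tasks at once. These include tasks that depend only on coordinates the training links ignore.
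\end{remark}

\begin{remark}[Nondegenerate curvature is needed]
Let $p<k$ and $g(u)=(u_1,\dots,u_p)$. Every $\psi$ that depends only on $u_{p+1},\dots,u_k$ gives the same regression function $(z_1,\dots,z_p)$ as the flat manifold. So a bound on curvature from above does not even give identifiability. Spheres are degenerate too: the angle about an axis is constant on the normal lines of every surface of revolution with that axis.
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Regression through a nearest-point map.}
Cloninger and Klock \citep{cloninger} approximate targets of the form \eqref{eq:model} by deep networks at the intrinsic rate. Estimators for unknown curves are studied in \citep{kereta,wu-curve,saidi}; there $k=1$, so a nonzero gradient already spans the tangent space. Wu and Maggioni \citep{wu-manifold} treat unknown manifolds of higher dimension with an efficient estimator. They illustrate a normal fiber as an intersection of level sets of several response coordinates, and note that a gradient may vary along a fiber. We use that variation to identify all $k$ coordinates from fewer than $k$ responses, and we quantify it.

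\paragraph{Task diversity.}
The transfer bounds of \citep{tripuraneni,du} assume diversity of the source tasks. With nonlinear output layers a small number of sufficiently rich tasks can provide it \citep{xu}. A familiar instance is a multi-index model whose gradients span the index space \citep{xia}. Theorem \ref{thm:rate} requires no such richness: the links may be linear in the chart.

\paragraph{Linear dimension reduction.}
Poincar\'e inequalities bound $e_m(f)$ from above through the gradient covariance of $f$ \citep{zahm}. They cannot be reversed in general, since a small rapid oscillation changes gradients but barely changes $e_m(f)$. Theorem \ref{thm:floor} instead compares feature distributions on neighboring fibers. That linear statistics lose information in a curved model is an old theme, quantified by Efron's statistical curvature \citep{efron}.

\paragraph{Manifold estimation and tools.}
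Rates for estimating tangent spaces from unlabeled points on or near a manifold are given in \citep{aamari}; in Section \ref{sec:rate} the inputs give no such information. Lemma \ref{lem:tilt} is in the spirit of Kalman's rank condition for observability \citep{kalman}. Our estimator follows Le Cam's one-step scheme, with coefficients frozen on small cubes. The lower bounds use the two-point method and Assouad's lemma \citep{tsybakov}.

\section{Conclusion}

On a generic manifold of high enough codimension, the needs of one target and the needs of all targets agree. Linear features leave an error of the same order on every normalized target, and a curved model that fits one target fits the rest. Statistically, when $k>1$, a sample of size $n$ from one task is worth about $n\kappa\tau$ direct observations of the representation. Two tasks lose at most a logarithm of $1/(\kappa\tau)$, and three lose only a constant.

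\section*{Limitations}

The results are local, and their constants depend on $d$. Theorems \ref{thm:geometry} and \ref{thm:rate} assume freeness of order three, which needs $d$ of order $k^3$; we have not sought the least sufficient codimension. The constants in Theorem \ref{thm:geometry} and in the lower bound of Theorem \ref{thm:floor} come from compactness. Theorem \ref{thm:floor} gives the exact order only at the stated feature counts. In Theorem \ref{thm:rate} the sample size must exceed a threshold that depends on $\eta$ and $B$, and we do not quantify it. The design and centering are known, the loss is measured on an interior window, and we make no claim that the estimator is computationally efficient.

\appendix

\section{Details for Theorem \ref{thm:floor}}\label{app:floor}

We may replace $Ax$ by the orthogonal projection $P_Vx$ onto a subspace $V$ of dimension $m$. Let $T_u$ be the tangent space at $\varphi(u)$, and let $\nu(u)\in\R^{d\times q}$ be a $C^1$ orthonormal normal frame. For small $r$, the law $P$ is comparable to that of $\varphi(u)+\tau\nu(u)Z$, with $u$ uniform on $B(0,r)$ and $Z$ independent and uniform on the unit ball of $\R^q$.

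\paragraph{Step 1: the upper bound.}
Let $V$ be spanned by the $\partial^\beta\varphi(0)$ with $1\le|\beta|\le j$. Taylor's formula gives $|P_{V^\perp}D\varphi(u)|\le Cr^j$. Suppose two points $\varphi(u)+w$ and $\varphi(u')+w'$ of the tube have the same projection. Applying $D\varphi(u)^T$ gives
\[
 D\varphi(u)^TP_V\bigl(\varphi(u)-\varphi(u')\bigr)
 =\bigl(D\varphi(u)-D\varphi(u')\bigr)^Tw'-D\varphi(u)^TP_{V^\perp}(w'-w).
\]
Since $T_0\subset V$, the left side has norm at least $|u-u'|/2$. The right side has norm at most $C\tau|u-u'|+C\tau r^j$. So $|u-u'|\le C\tau r^j$. Every target in $\mathcal T_\alpha$ is therefore within $C\tau r^j$ of its conditional expectation given $P_Vx$.

\paragraph{Step 2: neighboring fibers overlap.}
Now let $V$ be arbitrary, and put
\[
 \sigma(u)=\bigl(1-\norm{P_VP_{T_u}}^2\bigr)^{1/2}=\min_{\zeta\in T_u,\,|\zeta|=1}\operatorname{dist}(\zeta,V)=\min_{w\in V,\,|w|=1}|\nu(u)^Tw| .
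\]
Suppose $\sigma(u)>0$. Then $N_u=P_V\nu(u)$ maps $\R^q$ onto $V$, with least singular value $\sigma(u)$. Let $Q_u$ be the law of $P_V\varphi(u)+\tau N_uZ$. We claim that, for a small constant $c_1$,
\begin{equation}\label{eq:tv}
 |u'-u|\le c_1\tau\sigma(u)\quad\Longrightarrow\quad \mathrm{TV}(Q_u,Q_{u'})\le\tfrac12 .
\end{equation}
Subtract $P_V\varphi(u)$ and apply $\tau^{-1}(N_uN_u^T)^{-1/2}$. The two laws become those of $OZ$ and $b+O'Z$, where $O$ has orthonormal rows and $|b|+|O'-O|\le Cc_1$. By Scheff\'e's lemma, the law of $b+O'Z$ is continuous in total variation wherever $O'$ has full row rank. Compactness of the set of matrices $O$ gives \eqref{eq:tv}.

For a predictor $g'$ put $\rho(u)^2=\int|g(u)-g'|^2dQ_u$. Integrating the triangle inequality against $\min(Q_u,Q_{u'})$, which has mass at least $1/2$, gives
\begin{equation}\label{eq:twopoint}
 |g(u)-g(u')|^2\le4\rho(u)^2+4\rho(u')^2
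\end{equation}
for the pairs in \eqref{eq:tv}. Also $\int_{B(0,r)}\rho^2\le Cr^k\norm{f-g'\circ P_V}^2_{L^2(P)}$.

\paragraph{Step 3: the limit manifold.}
Let $\varphi_\infty(u)=((u^\beta)_{1\le|\beta|\le j+1},0)\in\R^d$. By freeness, an invertible linear map takes the Taylor polynomial of $\varphi$ to $\varphi_\infty$. Follow it by multiplying coordinate $\beta$ by $r^{1-|\beta|}$, and call the composite $\Lambda_r$. Then
\begin{equation}\label{eq:rescale}
 \norm{\Lambda_r}\le Cr^{-j},\qquad \Lambda_rD\varphi(ru)\to D\varphi_\infty(u)\quad\text{uniformly for $|u|\le1$ as }r\to0 .
\end{equation}
We claim that for every subspace $V_\infty$ of dimension $m$, the algebraic set
\[
 \Sigma=\{u\in\R^k:\ D\varphi_\infty(u)\xi\in V_\infty\text{ for some }\xi\ne0\}
\]
has measure zero. Otherwise $\Sigma=\R^k$. Let $\mathcal P$ be the space of polynomials $b+\ip w{\varphi_\infty}$ with $b\in\R$ and $w\perp V_\infty$. Then
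\[
 \dim\mathcal P\ge\binom{k+j+1}{k}-m>\binom{k+j}{k-1}.
\]
The gradients of the members of $\mathcal P$ span a proper subspace at every point. Near a point where its dimension is maximal, some smooth nonvanishing vector field annihilates all of $\mathcal P$. Take an affine hyperplane transverse to that field there. A member of $\mathcal P$ that vanishes on the hyperplane vanishes along the flow, hence on an open set, hence identically. So $\mathcal P$ injects into the polynomials of degree at most $j+1$ in $k-1$ variables. These have dimension $\binom{k+j}{k-1}$, a contradiction.

Under the weaker hypothesis for $j=1$, take $\Lambda_r=\mathrm{diag}(I_k,r^{-1}I_q)$ and $\varphi_\infty(u)=(u,\frac12D^2\psi(0)[u,u])$. Then \eqref{eq:rescale} holds. The map $(u,[\xi])\mapsto[(\xi,D^2\psi(0)[u,\xi])]$ into projective space is injective and semialgebraic. The preimage of the projectivization of $V_\infty$ thus has dimension at most $k-1$. Its projection $\Sigma$ is again null.

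\paragraph{Step 4: chaining.}
If the lower bound fails, there is a sequence of data $(r,\tau,g,V,g')$ with $r\to0$ and $\norm{f-g'\circ P_V}_{L^2(P)}=o(\tau r^j)$. Along a subsequence $\Lambda_rV\to V_\infty$, and $(g(ru)-g(0))/r$ converges uniformly on the unit ball to a nonconstant Lipschitz function $\bar g$.

Since $\Sigma$ is closed and null, there is a closed ball $D\subset B(0,1)\setminus\Sigma$ on which $\bar g$ is not constant; otherwise $\nabla\bar g=0$ almost everywhere. Choose a ball $D'$ and a vector $b$ with $D'\cup(D'+b)\subset D$ and $|\bar g(\cdot+b)-\bar g|\ge c>0$ on $D'$. By \eqref{eq:rescale}, eventually
\[
 \operatorname{dist}(D\varphi(ru)\xi,V)\ge\norm{\Lambda_r}^{-1}\operatorname{dist}(\Lambda_rD\varphi(ru)\xi,\Lambda_rV)\ge cr^j|\xi|\qquad(u\in D).
\]
So $\sigma\ge cr^j$ on $rD$. Split the translation by $rb$ into $N\le Cr/(\tau r^j)$ equal steps, each short enough for \eqref{eq:twopoint}. The Cauchy--Schwarz inequality gives
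\[
 cr^{k+2}\le\int_{rD'}|g(u+rb)-g(u)|^2du\le8N^2\int_{rD}\rho^2\le CN^2r^k\norm{f-g'\circ P_V}^2_{L^2(P)} .
\]
Hence the error is at least $c\tau r^j$ along the subsequence, a contradiction.\hfill$\square$

\section{Details for Theorem \ref{thm:rate}}\label{app:rate}

Constants $c,C$ depend only on $d,s,\mu$, while $C_*$ may also depend on $\eta$ and $B$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly over $\Theta=\mathcal M_{\eta,B}\times\mathcal G_p$. Write $\Gamma=\Gamma_p(\eta)$ and
\[
 K=(B^2n/\Gamma)^{1/(2s+k)},\qquad \delta_n^2=B^2K^{-2s}=K^k\Gamma/n .
\]
We must show $R_n\asymp\delta_n^2$. We use two facts repeatedly.

First, let $\psi,\tilde\psi$ be two charts, and put $\chi=\psi-\tilde\psi$, $u=h_{\tilde\psi}(x)$ and $v=t-\tilde\psi(u)$. Subtracting $F_{\tilde\psi}(u,x)=0$ from $F_\psi(u,x)$ in \eqref{eq:mean} gives the exact identity
\begin{equation}\label{eq:compare}
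 h_\psi(x)-h_{\tilde\psi}(x)=\bar J^{-1}\bigl(D\chi(u)^Tv-D\psi(u)^T\chi(u)\bigr).
\end{equation}

Second, let $A\in\R^{p\times k}$ have singular values in $[\mu,C]$, and put $m_A(\omega)^2=|A\omega|^2/|\omega|^2+\eta^2$. For fixed $\ell,\eta$ and large $K$, Riemann sums and \eqref{eq:green} give, uniformly in $A$,
\begin{equation}\label{eq:lattice}
 \sum_{\omega\in(2\pi/\ell)\mathbb Z^k,\ 0<|\omega|\le K}m_A(\omega)^{-2}\ \asymp\ (\ell K)^k\,\Gamma .
\end{equation}
The same holds for the sum over $K/2\le|\omega|\le K$.

\subsection*{The upper bound}

\paragraph{Step 1: identifiability.}
Suppose $(\psi,g)$ and $(\tilde\psi,\tilde g)$ in $\Theta$ give the same regression function on $\Omega_4$. Fix $u\in U_3$. The first coordinate of $g\circ h_\psi$ is constant on the fiber of $h_{\tilde\psi}$ over $u$. By Lemma \ref{lem:planes}, $h_\psi$ equals a constant $u'$ on that fiber. The two normal planes then coincide, so $D\psi(u')=D\tilde\psi(u)$. With \eqref{eq:compare} at $v=0$, this gives
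\[
 |D\chi(u)|\le C\eta|u'-u|\le C\eta^2|\chi(u)| .
\]
As $\int_{U_1}\chi=0$ and $\eta$ is small, Poincar\'e's inequality forces $\chi=0$ on $U_3$. Then $g=\tilde g$ on $U_3$ as well.

Because $s>k/2+2$, the set $\Theta$ is compact in $(C^3\cap H^s)\times C^1$. It follows that, uniformly over pairs in $\Theta$ with regression functions $f$ and $\tilde f$,
\begin{equation}\label{eq:consistent}
 \|f-\tilde f\|_{L^2(\Omega_4)}\to0\quad\Longrightarrow\quad
 \norm\chi_{C^2(U_3)}+\norm\chi_{H^s(U_3)}+\norm{g-\tilde g}_{C^1(U_3)}\to0 .
\end{equation}

\paragraph{Step 2: the pilot.}
For $s>k/2$, a ball of $H^s$ on a $k$-dimensional cube has sup-norm entropy $O(\delta^{-k/s})$ \citep{birman}. Apply this to $g$, $\psi$ and $D\psi$. By \eqref{eq:compare}, the regression functions have an internal sup-norm $\delta$-net of log-cardinality at most $C_*\delta^{-k/s}$. Take $\delta=n^{-s/(2s+k)}$, and let $\tilde f=\tilde g\circ h_{\tilde\psi}$ minimize the squared loss over this net on the first half of the sample. The standard bound for least squares over a finite, uniformly bounded class gives, for all $y\ge1$,
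\[
 \Pr\Bigl(\|\tilde f-f\|^2_{L^2(\Omega_4)}>C_*\delta_n^2+Cy/n\Bigr)\le e^{-y}.
\]
(See \citep[Appendix C]{hammond} for bounded responses; the moment form of Bernstein's inequality gives the same proof for Gaussian noise.) Thus $\E\|\tilde f-f\|^2\le C_*\delta_n^2$. The event $\mathcal A=\{\|\tilde f-f\|\le n^{-1/8}\}$ fails with probability $o(\delta_n^2)$. Our final loss is bounded, so we condition on the first half of the sample and work on $\mathcal A$.

\paragraph{Step 3: linearization.}
Use the coordinates $(u,v)$ of $\tilde\psi$, and let $\tilde G,\tilde S_v$ belong to $\tilde\psi$. Define a linear differential operator $\mathcal D$, with values in $\R^{k\times q}$, by
\[
 (\mathcal D\chi)v=D\chi^Tv-\tilde S_v\tilde G^{-1}D\tilde\psi^T\chi .
\]
Since $|\mathcal D\chi-D\chi^T|\le C\eta^2|\chi|$, Poincar\'e's inequality gives
\begin{equation}\label{eq:poinc}
 \norm\chi_{H^1(U_b)}\le C\norm{\mathcal D\chi}_{L^2(U_b)}\qquad\text{for $b=2,3$, whenever }\textstyle\int_{U_1}\chi=0 .
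\end{equation}
Put $E=\mathcal D\chi$ for $\chi=\psi-\tilde\psi$. The definition is arranged so that
\[
 (\tilde G-\tilde S_v)^{-1}\bigl(D\chi^Tv-D\tilde\psi^T\chi\bigr)=(\tilde G-\tilde S_v)^{-1}Ev-\tilde G^{-1}D\tilde\psi^T\chi .
\]
The last term does not depend on $v$.

Let $\mathsf H$ be the Hilbert space of functions in $L^2(\V;\R^p)$ with mean zero. For $u\in U_3$, let $Y(u)\in\mathsf H$ be $v\mapsto(f-\tilde f)(u,v)$ minus its mean. For a matrix $E'$, let $T_uE'\in\mathsf H$ be $v\mapsto D\tilde g(u)(\tilde G-\tilde S_v)^{-1}E'v$ minus its mean. Write $f-\tilde f=[g(h_\psi(x))-g(u)]+(g-\tilde g)(u)$. The second term disappears on centering. For the first, \eqref{eq:compare}, \eqref{eq:consistent} and equicontinuity of $Dg$ and $D^2\psi$ give
\begin{equation}\label{eq:linear}
 \norm{Y(u)-T_uE(u)}_{\mathsf H}\le o(1)\,\bigl(|\chi(u)|+|D\chi(u)|\bigr).
\end{equation}
We have $\norm{T_u}\le C$. Applying Lemma \ref{lem:tilt} to each row of $D\tilde g(u)$ gives
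\begin{equation}\label{eq:symbols}
 \norm{T_uE'}\ge c\eta^2|E'|,\qquad \norm{T_u(\omega b^T)}\ge c\,m_{D\tilde g(u)}(\omega)\,|\omega b^T| .
\end{equation}
The first inequality, with \eqref{eq:poinc} and \eqref{eq:linear}, yields $\norm\chi_{H^1(U_3)}\le C\eta^{-2}\|f-\tilde f\|_{L^2(\Omega_4)}$ for large $n$. Hence
\begin{equation}\label{eq:pilot}
 \E\bigl[\norm\chi^2_{H^1(U_3)}1_{\mathcal A}\bigr]\le C_*\delta_n^2 .
\end{equation}
It remains to replace $C_*$ by $C$.

\paragraph{Step 4: estimation frequency by frequency.}
Fix $\eps>0$, to be chosen in terms of $\eta$ and $B$. By equicontinuity there is $\ell>0$, independent of $n$ and of the pilot, such that $T_u$ varies by at most $\eps$ on cubes of side $\ell$. Choose such cubes $Q_j\subset U_3$, with centers $u_j$ and bounded overlap. Choose smooth $\rho_j$, supported in their interiors, with $\sum_j\rho_j^2\le1$ and with equality on $U_2$. Put $T_j=T_{u_j}$ and $A_j=D\tilde g(u_j)$.

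On $Q_j$ use the orthonormal basis $e_\omega(u)=\ell^{-k/2}e^{\mathrm i\ip\omega u}$, $\omega\in(2\pi/\ell)\mathbb Z^k$, and write $[\,\cdot\,]_\omega$ for coefficients. All linear maps are extended to complex scalars. Let
\[
 \mathcal E_\omega=\R^{k\times q}\quad\text{if }|\omega|\le\sqrt K,\qquad
 \mathcal E_\omega=\{\omega b^T:b\in\R^q\}\quad\text{if }\sqrt K<|\omega|\le K .
\]
Let $L_{j\omega}:\mathsf H\to\mathcal E_\omega$ be the pseudoinverse of $T_j|_{\mathcal E_\omega}$. By \eqref{eq:symbols}, $L_{j\omega}T_j$ is the identity on $\mathcal E_\omega$ and $\norm{L_{j\omega}}\le C\eta^{-2}$. For $|\omega|>\sqrt K$ we have the better bound $\norm{L_{j\omega}}\le C/m_{A_j}(\omega)$. The map $L_{j\omega}$ is integration against a kernel $W_{j\omega}(v)$, supported on $\V$, with mean zero and $\int|W_{j\omega}|^2\le C\norm{L_{j\omega}}^2$.

Let $\tilde p$ be the density of an input in the coordinates $(u,v)$. It is known, and bounded below on $U_3\times\V$. Let $\hat E_{j\omega}$ be the average, over the second half of the sample, of
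\[
 \tilde p(u,v)^{-1}\rho_j(u)\,\overline{e_\omega(u)}\;W_{j\omega}(v)\bigl(y-\tilde f(x)\bigr).
\]
Its mean is $L_{j\omega}[\rho_jY]_\omega$, and its variance is at most $C\norm{L_{j\omega}}^2/n$. Define
\[
 \hat E=\operatorname{Re}\sum_j\rho_j\sum_{|\omega|\le K}\hat E_{j\omega}e_\omega,\qquad
 \hat\psi\in\arg\min_{\psi'\in\mathcal M_{\eta,B}}\bigl\|\hat E-\mathcal D(\psi'-\tilde\psi)\bigr\|_{L^2(U_2)},\qquad \hat h=h_{\hat\psi}.
\]
The true $\psi$ is a candidate, so $\|\mathcal D(\hat\psi-\psi)\|_{L^2(U_2)}\le2\|\hat E-E\|_{L^2(U_2)}$. Combining \eqref{eq:compare}, \eqref{eq:poinc}, the Cauchy--Schwarz inequality in $j$ and Parseval's identity,
\begin{equation}\label{eq:split}
 \|\hat h-h_\psi\|^2_{L^2(\Omega_1)}\le C\sum_j\Bigl(\sum_{|\omega|\le K}\bigl|\hat E_{j\omega}-[\rho_jE]_\omega\bigr|^2+\sum_{|\omega|>K}\bigl|[\rho_jE]_\omega\bigr|^2\Bigr).
\end{equation}

\paragraph{Step 5: the error.}
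\emph{Variance.} There are at most $C\ell^{-k}$ cubes. By \eqref{eq:lattice}, the total variance is at most
\[
 \frac Cn\bigl(\eta^{-4}K^{k/2}+K^k\Gamma\bigr)\le C\delta_n^2
\]
for large $n$.

\emph{Bias.} Write $\rho_jE=D(\rho_j\chi)^T+b_j$. The term $b_j$ is linear in $\chi$, involves no derivative of $\chi$, and has compactly supported coefficients that are bounded in $C^1$. Since $\ell$ is fixed,
\begin{equation}\label{eq:lower-order}
 \sum_j\sum_{|\omega|>\sqrt K}|[b_j]_\omega|^2\le K^{-1}\sum_j\norm{b_j}^2_{H^1}\le o(1)\norm\chi^2_{H^1(U_3)} .
\end{equation}
The coefficient $[D(\rho_j\chi)^T]_\omega=\mathrm i\,\omega[\rho_j\chi]_\omega^T$ lies in the complexification of $\mathcal E_\omega$. Therefore the bias of $\hat E_{j\omega}$ is
\[
 L_{j\omega}\bigl[\rho_j(Y-T_jE)\bigr]_\omega+(L_{j\omega}T_j-I)[b_j]_\omega ,
\]
and its second term vanishes for $|\omega|\le\sqrt K$. By \eqref{eq:linear}, \eqref{eq:lower-order} and Parseval's identity, the squared biases sum to at most $C\eta^{-4}(\eps^2+o(1))\norm\chi^2_{H^1(U_3)}$.

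\emph{Truncation.} The Leibniz rule and \eqref{eq:consistent} give $\sum_j\norm{D^{s+1}(\rho_j\chi)}_{L^2}^2\le CB^2+o(1)$. With \eqref{eq:lower-order}, the frequencies above $K$ contribute at most $CB^2K^{-2s}+o(1)\norm\chi^2_{H^1(U_3)}$ to \eqref{eq:split}.

Adding the three contributions and using \eqref{eq:pilot},
\[
 \E\|\hat h-h_\psi\|^2_{L^2(\Omega_1)}\le C\delta_n^2+C_*\bigl(\eps^2+o(1)\bigr)\delta_n^2 .
\]
Here $C_*$ does not depend on $\eps$. Choosing $\eps^2=1/C_*$ proves the upper bound.

\subsection*{The lower bound}

\paragraph{Step 6: a family of manifolds.}
Let $A$ select the first $p$ coordinates, and fix $g(u)=\mu Au$. For small $\mu$ this link lies in $\mathcal G_p$. Let $\psi_0$ be
\[
 c_0\bigl(\eta\,(u^\beta)_{|\beta|=2},\ \eta^2(u^\beta)_{|\beta|=3},\ 0\bigr)
\]
minus its mean over $U_1$. For small $c_0$, and then small $\mu$, we have $\norm{\psi_0}_{C^2}\le\eta/2$, and the freeness inequality of Assumption \ref{ass:window} holds with $2\mu$. Also $D^{s+1}\psi_0=0$.

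Take an even smooth cutoff $\zeta$, supported in $U_1$ and equal to one on $U_{1/2}$, and a unit vector $b\in\R^q$. Let $I$ contain one of each pair $\pm\omega\in2\pi\mathbb Z^k$ with $K/2\le|\omega|\le K$. For $\sigma\in\{\pm1\}^I$ put
\[
 \psi_\sigma(u)=\psi_0(u)+\zeta(u)\sum_{\omega\in I}\sigma_\omega\frac{a_\omega}{|\omega|}\sin\ip\omega u\;b,
 \qquad a_\omega^2=\frac{c_1}{n\,m_A(\omega)^2}.
\]
By \eqref{eq:lattice}, $\sum_\omega a_\omega^2\asymp c_1\delta_n^2$. Hence for $0\le s'\le s+1$,
\[
 \norm{\psi_\sigma-\psi_0}^2_{H^{s'}}\le CK^{2s'-2}\sum_\omega a_\omega^2\le Cc_1B^2K^{2(s'-s-1)} .
\]
For small $c_1$, the case $s'=s+1$ gives the required bound $B$. A choice $3+k/2<s'<s+1$ shows that the perturbation tends to zero in $C^3$. It is odd, so it has mean zero on $U_1$. Thus every $\psi_\sigma$ lies in $\mathcal M_{\eta,B}$ for large $n$.

\paragraph{Step 7: testing.}
Suppose $\sigma$ and $\sigma'$ differ only at $\omega$. In \eqref{eq:compare}, the vector in parentheses is then a bounded multiple of $a_\omega\omega/|\omega|$ plus $O(a_\omega/K)$, and $\bar J=I+O(\eta)$. Once $K\ge1/\eta$, the two regression functions differ pointwise by at most $Ca_\omega m_A(\omega)$. The Kullback--Leibler divergence between the two sample laws is therefore at most $Cc_1\le1$. By Pinsker's inequality, under the uniform prior on $\sigma$, every estimate of each sign errs with probability at least $1/8$.

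For arbitrary $\sigma,\sigma'$, integrate the square of \eqref{eq:compare} over $u\in U_{1/2}$ and $v\in\V$. These points lie in $\Omega_1$. After bounding $\bar J$, the cross term vanishes by the symmetry of $\V$. Orthogonality of the cosines on $U_{1/2}$ then gives
\[
 \norm{h_{\psi_\sigma}-h_{\psi_{\sigma'}}}^2_{L^2(\Omega_1)}\ge c\norm{D(\psi_\sigma-\psi_{\sigma'})}^2_{L^2(U_{1/2})}\ge c\sum_{\omega:\,\sigma_\omega\ne\sigma'_\omega}a_\omega^2 .
\]
Given any estimator $\hat h$, let $h_{\psi_{\hat\sigma}}$ be a member of the family nearest to it. This at most doubles the distance to the truth. Averaging over $\sigma$,
\[
 \E\|\hat h-h_{\psi_\sigma}\|^2_{L^2(\Omega_1)}\ge c\sum_{\omega\in I}a_\omega^2\Pr(\hat\sigma_\omega\ne\sigma_\omega)\ge c\,\delta_n^2 ,
\]
which completes the proof.\hfill$\square$

\end{document}
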